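\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\nullity}{nullity}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
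\DeclareMathOperator{\err}{err}
\newcommand{\prf}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Error exponents of underestimated Jordan structures\\ and plane curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple eigenvalue can be computed from inexact data by imposing a Jordan
structure. If that structure is less degenerate than the true one, the
eigenvalue may lose accuracy while the residual stays small. We show that the
worst error at data accuracy $\eps$ has exact order $\eps^{1/r}$, and
determine the rational number $r$, in three cases: the true Jordan blocks
differ in size by at most one, there are two blocks, or only an algebraic
multiplicity is imposed. In all other cases we obtain an upper bound on the
error. For $g$ blocks of size $a$, and an imposed staircase with at most $a$
stairs, multiplicity $m$ and codimension $c$, the number $r$ is within $1$ of
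$a-(c+m+1)/(g^2+g)$. The proofs reduce the backward error of a Jordan form to
interpolation by plane curves. In particular, Nagata's inequality for plane
curves is equivalent to a lower bound on such backward errors.
\end{abstract}

{\bf keywords} \ Jordan canonical form, staircase form, multiple eigenvalue,
backward error, plane curve

\section{Introduction}

This paper studies how much accuracy a multiple eigenvalue retains when it is
computed with too weak a Jordan structure.

The method of Zeng and Li \cite{zl} has two stages. The first selects a Jordan
structure, aiming at the highest codimension that the data allow. The second
solves the staircase equation $AU=U(\la I+S)$ for that structure in the least
squares sense. When the structure is the true one, the Jacobian of the
normalized system is injective \cite[Theorem 2]{zl}, and the error in $\la$ is
of the order of the data error $\eps$.

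Suppose that the first stage stops short, at a structure of lower codimension
whose closure contains the true matrix. The equation still has solutions with
residual $O(\eps)$, so the residual gives no warning. How wrong can the
eigenvalue be, and how much does each unit of codimension improve it?

The extreme cases are classical. With no structure imposed the error has order
$\eps^{1/a}$, where $a$ is the size of the largest Jordan block
\cite{lidskii,mbo}. With the full algebraic multiplicity imposed it has order
$\eps$, as Kahan showed \cite{kahan}. The closest earlier result is that of
Zeng \cite{zeng}: the error remains $O(\eps)$ if the geometric multiplicity
and the smallest block size are preserved. Fractional orders under a different
restriction, perturbations tangent to the similarity orbit, are studied in
\cite{hn}.

A related line of work concerns the distance to matrices having an eigenvalue
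of given multiplicity. That distance has been characterized by singular value
optimization \cite{malyshev,mengi} and computed by local methods
\cite{mailybaev,lss}; see \cite{np} for a survey of nearness problems. Our
question asks for the order at which such a distance vanishes as the prescribed
eigenvalue approaches a defective one. We know of no earlier determination of
this order for the classes of structures treated below.

Our results are as follows. In \S\ref{s:back} we compare the backward error of
a Jordan form with an extremal problem for one scalar function of two
variables under linear constraints. For a nilpotent Jordan matrix whose block
sizes differ by at most one, the two quantities, when small, agree up to
factors depending only on the largest block size (Theorem~\ref{t:back}).

In \S\ref{s:exp} we derive a rank test that bounds the eigenvalue error for
every pair of true and imposed structures (Theorem~\ref{t:rank}). The bound
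has the exact order if the true block sizes differ by at most one. It also has
the exact order, for arbitrary true blocks, if only an algebraic multiplicity
is imposed. In that case there is a closed formula joining the exponents of
Lidskii and Kahan (Theorem~\ref{t:mult}). Proposition~\ref{p:two} settles
eigenvalues with two blocks.

In \S\ref{s:codim} we relate the exponent to the codimension. For $g$ blocks
of size $a$ and an imposed Weyr characteristic $g\ge m_1\ge\cdots\ge m_l$ with
$l\le a$, the worst error has order $\eps^{1/r}$ where
\[
\Big|\;r-\Big(a-\sum_{j=1}^l\frac{m_j(m_j+1)}{g(g+1)}\Big)\Big|~\le~1 .
\]
Theorem~\ref{t:law} also covers more stairs and several eigenvalues.

In \S\ref{s:curves} we show why the exact value is subtle even for equal
blocks. With several prescribed eigenvalues, it decides whether a plane curve
of given degree can have given multiplicities at general points. The recent
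proof of Nagata's conjecture \cite{openai} then yields a threshold for the
backward error that involves the square root of the number of eigenvalues.

For three or more blocks whose sizes differ by more than one, with a derogatory
structure imposed, we prove bounds but leave the exact exponent open. The
results concern all solutions with small residual. They make no claim about
the convergence of a particular iteration.

\section{Preliminaries}

\subsection{Notation and terminology}

We use the spectral norm and write $(\cdot)^\h$ for the conjugate transpose.
The exact matrix is $\hA\in\C^{n\times n}$. After a shift, the eigenvalue of
interest is $0$. Its Segre characteristic, or list of Jordan block sizes, is
$n_1\ge\cdots\ge n_g\ge1$. Put
\[
M_k=n_1+\cdots+n_k,\qquad D(x)=\diag(x^{n_1},\dots,x^{n_g}),
\]
and let $N$ be the nilpotent Jordan matrix with these blocks.

The imposed structure is a nonsingular matrix $J$ of any positive order with at
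most $g$ Jordan blocks at each point $\la$ of its spectrum $\Lambda(J)$. Only
its Jordan form matters. Its Weyr characteristic at $\la$, the conjugate
partition of the Segre characteristic, is $m_1(\la)\ge m_2(\la)\ge\cdots$. Set
\[
T_\la(p)=\sum_j\max\{m_j(\la)-p,\,0\},\qquad p\ge0 .
\]
This is the total size of the blocks at $\la$ after the $p$ largest are
removed. Thus $T_\la$ is nonincreasing and $T_\la(g)=0$. The matrix $tJ$ has
the same structure, with eigenvalues tending to $0$ as $t\to0$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote estimates for all small
$t\in\C\setminus\{0\}$, or all small $\eps>0$, with positive constants
depending only on $\hA$ and $J$. For a matrix function, $\|\cdot\|_\infty$ is
the maximum norm on $|x|=1$. The {\em partial multiplicities} at $\la$ of a
holomorphic square matrix function are the exponents in its local Smith form.
Those of $xI-A$ are the Jordan block sizes of $A$, padded with zeros.

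\subsection{Imposed structures and the staircase form}

A matrix $A$ {\bf carries} $J$ if
\[
\nullity(A-\la I)^j~\ge~m_1(\la)+\cdots+m_j(\la)
\qquad\mbox{for all }\la\in\Lambda(J),\ j\ge1 .
\]
Let $m_1\ge\cdots\ge m_l\ge1$ and $m=\sum m_j$. A {\bf staircase triplet} of
this shape is $(\la,U,S)$, where $U\in\C^{n\times m}$, $U^\h U=I$, and $S$ is
strictly block upper triangular with diagonal blocks of orders
$m_1,\dots,m_l$. It is an {\bf eigentriplet} of $A$ if $AU=U(\la I+S)$. As in
the equations solved in \cite{zl}, no rank condition is placed on $S$.

\begin{lemma}\label{l:carry}
{\em (i)} $A$ has an eigentriplet of shape $\{m_j\}$ at $\la$ if and only if
$\nullity(A-\la I)^j\ge m_1+\cdots+m_j$ for all $j$.

{\em (ii)} Let the nonzero partial multiplicities of a $g\times g$ function
$P(x)$ at each $\la\in\Lambda(J)$ be the Jordan block sizes of $A$ there. Then
$A$ carries $J$ if and only if, for $\la\in\Lambda(J)$ and $0\le p<g$,
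\begin{equation}\label{minors}
\mbox{all minors of $P$ of order $g-p$ vanish at $\la$ to order at least
$T_\la(p)$.}
\end{equation}
\end{lemma}

\prf (i) Necessity is immediate. For sufficiency, restrict $A-\la I$ to an
$m$-dimensional subspace lying between the kernels of two consecutive powers.
The restriction is nilpotent and satisfies the same nullity inequalities. By
the closure theorem for nilpotent orbits (see \cite{eek}), these inequalities
say that it is a limit of nilpotent matrices with Weyr characteristic
$\{m_j\}$. Each of those is unitarily similar to a matrix $S$ of the required
shape. By compactness, so is the limit.

(ii) For a partition $\kappa_1\ge\kappa_2\ge\cdots$, the sequences
$W(j)=\sum_i\min\{\kappa_i,j\}$ and $T(p)=\sum_{i>p}\kappa_i$ satisfy
\[
W(j)=\min_{p\ge0}\big(jp+T(p)\big),\qquad T(p)=\max_{j\ge0}\big(W(j)-jp\big).
\]
Hence one partition has a pointwise larger $W$ than another exactly when it has
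a pointwise larger $T$. For the partial multiplicities of $P$, $W(j)$ is the
nullity of $(A-\la I)^j$ and $T(p)$ is the least vanishing order of a minor of
order $g-p$. \qed

\subsection{The notion of the error exponent}

\begin{defn}
The {\bf backward error} of $J$ is
$\beta(J)=\inf\{\|E\| : \hA+E \mbox{ carries } J\}$.
A shape $\{m_j\}$ is an {\bf underestimate} if $\hA$ has an eigentriplet of
that shape at $0$. Its {\bf worst error} $\err(\eps)$ is the supremum of
$|\la|$ over all matrices $A$ and staircase triplets of that shape with
\[
\|A-\hA\|\le\eps,\qquad \|AU-U(\la I+S)\|\le\eps .
\]
Here $\la$ ranges over a fixed closed disc about $0$ that contains no other
eigenvalue of $\hA$.
\end{defn}

The true Weyr characteristic counts as an underestimate. Whenever a single
shape is under discussion, $J$ denotes the Jordan matrix with the one
eigenvalue $1$ and that Weyr characteristic.

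\begin{lemma}\label{l:red}
Let $r>0$.

{\em (i)} For an underestimate, $\beta(tJ)\gtrsim|t|^r$ implies
$\err(\eps)\lesssim\eps^{1/r}$. Also $\beta(tJ)\lesssim|t|^r$ implies
$\err(\eps)\gtrsim\eps^{1/r}$, even if zero residual is required.

{\em (ii)} For any $J$, the functions $\min\{1,\beta(tJ)\}$ belonging to $\hA$
and to $N$ are of the same order.
\end{lemma}

\prf (i) If $R$ is the residual, then $(\la,U,S)$ is an eigentriplet of
$A-RU^\h$. So $\beta(\la J)\le2\eps$ when $\la\ne0$, and continuity of
eigenvalues forces $\la\to0$ as $\eps\to0$. This proves the first implication.
For the second, take $t$ to be a small multiple of $\eps^{1/r}$ and let $A$
carry $tJ$.

(ii) Write $\hA=X(N\oplus A_2)X^{-1}$ with $A_2$ nonsingular. A perturbation $E$
of $N$ gives the perturbation $X(E\oplus O)X^{-1}$ of $\hA$. Conversely, the
spectral projector of the cluster at $0$ depends holomorphically on the matrix.
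So for small $E$, the restriction of $\hA+E$ to its range is similar to $N+E_1$
with $\|E_1\|=O(\|E\|)$, and the remaining eigenvalues stay away from $0$. \qed

If $\beta(tJ)\asymp|t|^r$, we call $r$ the {\bf error exponent}. Asymptotically,
a fraction $1/r$ of the correct digits of the data survives in the eigenvalue
in the worst case. In finding $r$ we may assume $\hA=N$.

\section{The backward error of a Jordan form}\label{s:back}

\subsection{From matrices to matrix functions}

The next lemma is a quantitative form of two standard devices: the bordered, or
Grushin, problem \cite{sz}, and the functional model of a matrix.

\begin{lemma}\label{l:model}
Say that a matrix $E$ {\em matches} a $g\times g$ function $C(x)$, holomorphic
on $|x|\le1$, if at every $|\la|<1$ the Jordan block sizes of $N+E$ are the
nonzero partial multiplicities of $D-C$.

{\em (i)} If $n_1\|E\|<1$, then $E$ matches some $C$ with
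$\|C\|_\infty\le n_1\|E\|/(1-n_1\|E\|)$.

{\em (ii)} If $\|C\|_\infty<1$, then some $E$ with
$\|E\|\le\|C\|_\infty/(1-\|C\|_\infty)$ matches $C$.
\end{lemma}

\prf Index coordinates by $(i,j)$ with $0\le j<n_i$, so that $N$ moves position
$(i,j)$ to $(i,j+1)$. Let $R_-$ place a vector of $\C^g$ in the positions
$(i,0)$, and let $R_+$ read the positions $(i,n_i-1)$.

(i) The system $(xI-N)\bff+R_-\bc=\bh$, $R_+\bff=\bd$ has the unique solution
\[
f_{i,j}=x^{n_i-1-j}d_i-\sum_{k>j}x^{k-j-1}h_{i,k},\qquad
c_i=\sum_k x^kh_{i,k}-x^{n_i}d_i .
\]
Write this as $\bff=G\bh+G_+\bd$, $\bc=G_-\bh-D\bd$. On $|x|\le1$ we have
$\|G\|\le n_1$ and $\|G_\pm\|\le\sqrt{n_1}$. Replacing $\bh$ by $\bh+E\bff$
shows that
\[
\begin{bmatrix}xI-N-E&R_-\\ R_+&O\end{bmatrix}
\]
has a holomorphic inverse whose lower right block is $C-D$, where
$C=G_-E(I-GE)^{-1}G_+$. This $C$ obeys the stated bound. Modulo $(x-\la)^j$,
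the map $\bff\mapsto R_+\bff$ is therefore a bijection between the kernels of
$xI-N-E$ and $D-C$. The dimensions of these kernels, for all $j$, determine the
nonzero partial multiplicities.

(ii) Let $H^2$ be the Hardy space of $\C^g$-valued functions on the unit disc.
Identify the space on which $N$ acts with $\cX=H^2\ominus DH^2$, the
polynomial vectors with $\deg f_i<n_i$. Let $L\bff$ be the analytic part of
$D^{-1}\bff$. Then $\|L\|\le1$, $LD=I$ and $\ker L=\cX$. For $P=D-C$, the
operator $LP=I-LC$ has an inverse of norm at most $1/(1-\|C\|_\infty)$. Hence
$H^2$ is the direct sum of $\cX$ and $PH^2$, and $I-P(LP)^{-1}L$ projects onto
$\cX$ along $PH^2$.

Let $A$ be multiplication by $x$ on $H^2/PH^2\cong\cX$. For $\bff\in\cX$ we
have $x\bff=N\bff+DR_+\bff$. With $\by=(LP)^{-1}R_+\bff$ it follows that
\[
A\bff=N\bff+D(R_+\bff-\by)+C\by .
\]
Projecting orthogonally onto $\cX$ removes the middle term, so $E=A-N$
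satisfies the bound. Finally, the cokernel of $(A-\la I)^j$ is
$H^2/(PH^2+(x-\la)^jH^2)$, which is the cokernel of $P$ modulo $(x-\la)^j$.
Thus $E$ matches $C$. \qed

\subsection{A scalar formula}

Let the eigenvalues of $J$ lie in $0<|x|<1$. A function
\[
F(x,z)=1+\phi_1(x)z+\cdots+\phi_g(x)z^g
\]
is {\bf admissible} for $J$ if each $x^{M_k}\phi_k$ is holomorphic on $|x|\le1$
and, for $\la\in\Lambda(J)$ and $0\le p<g$,
\begin{equation}\label{adm}
\partial_z^pF(x,1)\mbox{ vanishes at $x=\la$ to order at least }T_\la(p).
\end{equation}
Unlike (\ref{minors}), these conditions are linear. Define
\[
\rho(F)=\max\big\{1/|z| : F(x,z)=0,\ |x|=1\big\},\qquad
\rho(J)=\inf_{F\ {\rm admissible}}\rho(F).
\]
Since $(1-z)^g$ is admissible, $\rho(J)\le1$. Vieta's formulas give
\begin{equation}\label{vieta}
\|\phi_k\|_\infty\le\tbinom gk\,\rho(F)^k .
\end{equation}

\begin{theorem}\label{t:back}
Let $\hA=N$, and let the eigenvalues of $J$ lie in $0<|x|<1$.

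{\em (i)} Always $\beta(J)\ge\rho(J)/(2n_1)$.

{\em (ii)} If $J$ is nonderogatory and $\rho(J)\le1/(6g)$, then
$\beta(J)\le6g\,\rho(J)$.

{\em (iii)} If $n_1-n_g\le1$ and $\rho(J)\le1/2$, then $\beta(J)\le2\rho(J)$.
\end{theorem}

\noindent{\bf Remark.} The proof of (iii) adapts two ideas from spectral
Nevanlinna--Pick interpolation to functions with a prescribed pole. One is the
lifting of a characteristic polynomial to a matrix function under jet
conditions; see \cite{andrist} and its references. The other is the passage
from spectral radius to norm by a holomorphic similarity \cite{bft,rota}.
\medskip

\prf (i) We may assume $\beta(J)<1/(2n_1)$. Let $N+E$ carry $J$ with
$\|E\|<1/(2n_1)$. Take $C$ from Lemma~\ref{l:model}(i), and set $B=D^{-1}C$ and
$F=\det(I-zB)$. A principal minor of $B$ of order $k$ has a pole of order at
most $M_k$ at $0$. The coefficient of $(z-1)^p$ in
$\det\big((I-B)-(z-1)B\big)$ is a combination of minors of order $g-p$ of
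$I-B=D^{-1}(D-C)$, with coefficients holomorphic near $\Lambda(J)$. So $F$ is
admissible by Lemma~\ref{l:carry}(ii). Since $D$ is unitary on the circle,
$\rho(F)\le\|C\|_\infty\le2n_1\|E\|$.

(ii) Let $F$ be admissible. For $\sigma>0$, define $B$ by its first row and its
subdiagonal,
\begin{equation}\label{comp}
B_{1k}=-\sigma^{1-k}x^{M_k-n_1}\phi_k\quad(1\le k\le g),\qquad
B_{k,k-1}=\sigma x^{-n_k}\quad(2\le k\le g),
\end{equation}
all other entries being zero. Then $\det(I-zB)=F$, and $C=DB$ is holomorphic.
For nonderogatory $J$, condition (\ref{minors}) involves only the determinant,
so $D-C$ satisfies it. With $\sigma=g\rho(F)$, (\ref{vieta}) gives
\[
\|C\|_\infty\le\sigma+\sum_{k=1}^g\sigma^{1-k}\|\phi_k\|_\infty
\le\sigma(1+1/g)^g\le3g\rho(F).
\]
Apply Lemma~\ref{l:model}(ii) and let $\rho(F)$ tend to $\rho(J)$.

(iii) Put $b=n_g$, and let $h$ be the number of blocks of size $b+1$. Start
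from (\ref{comp}) with $\sigma=1$. This $B$ is holomorphic on $0<|x|\le1$, and
\begin{equation}\label{res}
\mbox{$x^bB$ has at most a simple pole at $0$, with residue of rank at most $h$.}
\end{equation}
Property (\ref{res}) survives conjugation by any function that is holomorphic
and invertible at $0$. We conjugate $B$ in three steps.

{\em Step 1: the Jordan structure.} Fix $\la\in\Lambda(J)$, and put $\xi=x-\la$
and $t_k=T_\la(g-k)$. Write
\[
\det\big(wI-(I-B)\big)=(w-1)^gF\big(x,1/(1-w)\big)=w^g+\sum_{k=1}^g\psi_kw^{g-k}.
\]
The coefficient of $w^p$ is a linear combination of the $\partial_z^iF(x,1)$
with $i\le p$. So $\xi^{t_k}$ divides $\psi_k$. Let $K$ have first row
$K_{1k}=-\xi^{t_1-t_k}\psi_k$, subdiagonal $K_{k,k-1}=\xi^{t_k-t_{k-1}}$, and
zeros elsewhere. Row $k$ of $K$ is divisible by $\xi^{t_k-t_{k-1}}$, and these
exponents are nondecreasing in $k$. Hence every minor of $K$ of order $k$ is
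divisible by $\xi^{t_k}$.

Over the field of meromorphic germs at $\la$, the matrices $K$ and $I-B$ are
nonderogatory and have the same characteristic polynomial. So
$K=R(I-B)R^{-1}$ for some $R$. Row reduction over the ring of holomorphic germs
gives $R=R_0R_1$. Here $R_0$ is holomorphic and invertible at $\la$, and $R_1$
is triangular, with Laurent polynomials in $\xi$ as entries and powers of $\xi$
on the diagonal. In particular $R_1$ is holomorphic and invertible on
$\C\setminus\{\la\}$.

Replace $B$ by $R_1BR_1^{-1}$. Now $I-B=R_0^{-1}KR_0$ is holomorphic at $\la$
and satisfies (\ref{minors}) there. Holomorphy and partial multiplicities at
other points are unaffected. Repeat this for each eigenvalue of $J$.

{\em Step 2: the norm.} Let $\gamma>\rho(F)$. On $|x|=1$ the spectral radius of
$B$ is at most $\rho(F)$. Thus
\[
H=\sum_{j\ge0}\gamma^{-2j}(B^j)^\h B^j
\]
converges uniformly there, and both $H$ and $\gamma^2H-B^\h HB$ are positive
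definite. Both remain so when $H$ is replaced by a sufficiently close Hermitian
trigonometric polynomial. By the matrix Fej\'er--Riesz theorem
\cite{rosenblum}, such a positive definite polynomial equals $Q^\h Q$ on the
circle, where $Q$ is a matrix polynomial invertible on $|x|\le1$. Replacing $B$
by $QBQ^{-1}$ gives $\|B\|_\infty\le\gamma$.

{\em Step 3: the pole.} A constant unitary similarity moves the range of the
residue in (\ref{res}) into the span of the first $h$ coordinates. Then $C=DB$
is holomorphic, $\|C\|_\infty\le\gamma$, and $D-C$ satisfies (\ref{minors}).
Apply Lemma~\ref{l:model}(ii), choosing $F$ and $\gamma$ so that $\gamma$ tends
to $\rho(J)$. \qed

\section{Computing the error exponent}\label{s:exp}

\subsection{A rank test}

For integers $k$ and $j$, form the vector
\[
\bv_{kj}=\big(\,k^pj^q\la^{-j}\,\big),\qquad
\la\in\Lambda(J),\quad 0\le p<g,\quad 0\le q<T_\la(p),
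\]
with $0^0=1$. Let $r(J)$ be the largest $\tau\ge0$ such that
\begin{equation}\label{test}
\bv_{00}\in\spn\{\bv_{kj} : 1\le k\le g,\ \ \tau k\le j\le M_k\}.
\end{equation}
The value $\tau=0$ qualifies, because
$\sum_k(-1)^k\binom gk\bv_{k0}=\mathbf0$. Thus $r(J)$ is a fraction in
$[0,n_1]$ with denominator at most $g$. For a single shape the vectors have
integer entries, so $r(J)$ is found by exact rank computations.

\begin{theorem}\label{t:rank}
For all $\hA$ and $J$ we have $\rho(tJ)\asymp|t|^{r(J)}$ and
$\beta(tJ)\gtrsim|t|^{r(J)}$. If $r(J)>0$, and either $n_1-n_g\le1$ or $J$ is
nonderogatory, then $\beta(tJ)\asymp|t|^{r(J)}$.

In particular, every underestimate has $r(J)\ge1$ and
$\err(\eps)\lesssim\eps^{1/r(J)}$. This order is exact if $n_1-n_g\le1$ or
$m_1=1$.
\end{theorem}

\prf Put $r=r(J)$ and expand
\begin{equation}\label{expand}
F(x,z)=1+\sum_{k=1}^g\ \sum_{j\le M_k}c_{kj}\,(t/x)^jz^k .
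\end{equation}
As $T_\la$ is nonincreasing, conditions (\ref{adm}) for $tJ$ say that
$(z\partial_z)^p(-x\partial_x)^qF$ vanishes at $(t\la,1)$ whenever
$q<T_\la(p)$. That is,
\begin{equation}\label{lin}
\bv_{00}+\sum c_{kj}\bv_{kj}=\mathbf0 .
\end{equation}
This equation does not involve $t$. A fixed solution supported on
$rk\le j\le M_k$ gives $\|\phi_k\|_\infty\lesssim|t|^{rk}$, and hence
$\rho(F)\lesssim|t|^r$.

For the converse, maximality of $r$ provides a linear functional $\ell$ with
$\ell(\bv_{00})=1$ and $\ell(\bv_{kj})=0$ for $rk<j\le M_k$. There is a constant
$K\ge1$ with $|\ell(\bv_{kj})|\le K^{1+|j|}$. For any admissible $F$, Cauchy's
estimate and (\ref{vieta}) give $|c_{kj}|\le2^g\rho(F)^k|t|^{-j}$. Applying
$\ell$ to (\ref{lin}), we obtain for small $t$
\[
1\le2^g\sum_{k=1}^g\rho(F)^k\sum_{j\le rk}|t|^{-j}K^{1+|j|}
\lesssim\sum_{k=1}^g\big(\rho(F)\,|t|^{-r}\big)^k .
\]
Therefore $\rho(F)\gtrsim|t|^r$, uniformly in $F$.

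The assertions on $\beta$ follow from Theorem~\ref{t:back} and
Lemma~\ref{l:red}(ii). For an underestimate, $\hA+tI$ carries $tJ$, so
$\beta(tJ)\le|t|$ and $r\ge1$. Lemma~\ref{l:red}(i) completes the proof. \qed

\subsection{Imposing an algebraic multiplicity}

The shape $\{1,\dots,1\}$ of length $m$ asks only for an eigenvalue of
algebraic multiplicity at least $m$. For $1\le j\le M_g$, let $k(j)$ be the
least $k$ with $M_k\ge j$. The points $(j,k(j))$ are familiar from the Newton
diagram of a perturbed characteristic polynomial \cite{mbo}, whose lower
boundary gives Lidskii's exponents. For multiple eigenvalues the points off
that boundary matter as well.

\begin{theorem}\label{t:mult}
Let the true Segre characteristic be arbitrary, and impose the shape
$\{1,\dots,1\}$ of length $m\le M_g$. Then $\err(\eps)\asymp\eps^{1/r}$, where
$r$ is the $m$-th largest, counting repetitions, of the numbers
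\[
j/k(j),\qquad j=1,\dots,M_g .
\]
\end{theorem}

\prf Here $\bv_{kj}=(1,j,\dots,j^{m-1})$. For $\tau>0$, the integers $j$
occurring in (\ref{test}) are those with $1\le j\le M_g$ and $j/k(j)\ge\tau$.
Since Vandermonde matrices are nonsingular, (\ref{test}) holds exactly when at
least $m$ distinct integers occur. Apply Theorem~\ref{t:rank}. \qed

For $m=1$ we recover $r=n_1$, and for $m=M_g$ we recover $r=1$. A single block
of size $a$ has $r=a-m+1$.

\subsection{Two Jordan blocks}

For $g=2$, the shapes not covered by Theorem~\ref{t:mult} are those with
$m_1=2$.

\begin{prop}\label{p:two}
Let $g=2$, and consider an underestimate in which exactly $\nu\ge1$ of the
$m_j$ equal $2$. Its error exponent is
$\tau=\min\{r(J),\,n_2-\nu+1\}$.
\end{prop}

\prf Put $\xi=x-t$. If a small perturbation $N+E$ carries $tJ$ and $C$ is given
by Lemma~\ref{l:model}(i), then $\xi^\nu$ divides $x^{n_2}-C_{22}$. Thus
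$1-x^{-n_2}C_{22}z$ is admissible for one true block of size $n_2$ and imposed
multiplicity $\nu$. Theorems \ref{t:rank} and~\ref{t:mult} give
$\|C_{22}\|_\infty\gtrsim|t|^{n_2-\nu+1}$. Together with Theorem~\ref{t:rank}
for $J$, this proves $\beta(tJ)\gtrsim|t|^\tau$.

Conversely, take $F=1+\phi_1z+\phi_2z^2$ from (\ref{expand}), with fixed
coefficients solving (\ref{lin}) and supported on $j\ge\tau k$. Take $1-\phi z$
in the same way for the one-block problem. Set
\[
B_{22}=\phi,\qquad B_{11}=-\phi_1-\phi,\qquad\psi=B_{11}B_{22}-\phi_2 .
\]
Both $1-\phi$ and $2+\phi_1=2F(x,1)-\partial_zF(x,1)$ are divisible by
$\xi^\nu$. Hence so are $1-B_{11}$ and $1-B_{22}$. As $m\ge2\nu$, the function
$\psi=(1-B_{11})(1-B_{22})-F(x,1)$ is divisible by $\xi^{2\nu}$. Define
\[
C=\begin{bmatrix}x^{n_1}B_{11}&|t|^{-\tau}\xi^{-\nu}x^{M_2}\psi\\
|t|^\tau\xi^\nu&x^{n_2}B_{22}\end{bmatrix}.
\]
This is a matrix polynomial with $\|C\|_\infty\lesssim|t|^\tau$. All entries of
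$D-C$ are divisible by $\xi^\nu$, and its determinant is $x^{M_2}F(x,1)$. So
(\ref{minors}) holds, and Lemma~\ref{l:model}(ii) applies. \qed

The exactness statement of Theorem~\ref{t:rank} does need a hypothesis. For
true blocks $\{3,1\}$ and shape $\{2\}$, the function $(1-(t/x)^2z)^2$ shows
that $r(J)\ge2$, whereas the error exponent is $1$.

\section{The error exponent and the codimension}\label{s:codim}

\subsection{Equal Jordan blocks}

Let $n_1=\cdots=n_g=a$. Put $T(p)=\sum_\la T_\la(p)$ and
\[
\delta_k=ak-T(g-k),\qquad k=0,\dots,g .
\]
We assume $\delta_k\ge0$ for all $k$. For a single shape, this says that it is
an underestimate. Let $0=d_0\le d_1\le\cdots\le d_g$ be the numbers $\delta_k$
in increasing order, and set
\begin{equation}\label{rstar}
r_*=\min_{1\le q\le g}\ \frac{d_1+\cdots+d_q}{1+\cdots+q}.
\end{equation}
Note that $r_*\le d_1\le\delta_1\le a$.

\begin{theorem}\label{t:law}
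Let the true Jordan blocks have equal size, let all $\delta_k\ge0$, and let $J$
have $s$ distinct eigenvalues. Then $|r(J)-r_*|\le s$.
\end{theorem}

The proof is a zero estimate in the manner of Shidlovskii's lemma; compare
\cite{bb}. We use the Birkhoff--Grothendieck theorem: every vector bundle on the
Riemann sphere is a direct sum of line bundles $\cO(b_i)$. Its degree is
$\sum b_i$. It has no nonzero section if all $b_i<0$, and its sections span
every fibre if all $b_i\ge0$.

Fix $0<\tau\le a$, and let $\cZ$ be the space of polynomials in $z$ of degree
at most $g$. Define a bundle $\cE$ of rank $g+1$ on the $x$-sphere. Its local
sections are the functions $\sum_{k=0}^g\phi_k(x)z^k$ that are holomorphic for
$x\ne0$ and satisfy the following conditions:
\begin{itemize}\itemsep0pt
\item at $x=0$, $\phi_k$ has a pole of order at most $ak$;
\item at $x=\infty$, $\phi_k$ vanishes to order at least $\lceil\tau k\rceil$;
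\item at $\la\in\Lambda(J)$, the coefficient of $(z-1)^p$ vanishes to order at
least $T_\la(p)$.
\end{itemize}
A global section has constant $\phi_0$. By (\ref{lin}),
\begin{equation}\label{sect}
r(J)\ge\tau\iff\cE\mbox{ has a global section with }\phi_0\ne0 .
\end{equation}
For a subspace $\cV\subseteq\cZ$, let $\cE_\cV$ be the subbundle of sections
with values in $\cV$. Put $e_k=d_k-\lceil\tau k\rceil$.

\begin{lemma}\label{l:deg}
If $\dim\cV=h$, then $\deg\cE_\cV\le e_{g-h+1}+\cdots+e_g$. Equality holds if
$\cV$ is spanned by the polynomials $z^k(1-z)^{g-k}$ whose indices $k$ belong
to the $h$ largest $\delta_k$. In particular it holds for $\cV=\cZ$.
\end{lemma}

\prf The nonzero elements of $\cV$ have $h$ distinct vanishing orders $k_i$ at
$z=0$, $h$ distinct degrees $k_i'$, and $h$ distinct vanishing orders $p_i$ at
$z=1$. The sequences $ak$, $\lceil\tau k\rceil$ and $T_\la(p)$ are monotone. So
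the three conditions defining $\cE$ are diagonal in any basis of $\cZ$ with,
respectively, distinct orders at $0$, distinct degrees, or distinct orders at
$1$. Each such basis can be chosen to extend a basis of $\cV$. Therefore
\begin{equation}\label{degV}
\deg\cE_\cV=a\sum k_i-\sum\lceil\tau k_i'\rceil-\sum T(p_i).
\end{equation}
The Wronskian of $\cV$ has degree $\sum k_i'-\binom h2$. It vanishes to orders
$\sum k_i-\binom h2$ at $0$ and $\sum p_i-\binom h2$ at $1$. Hence
$\sum k_i\le\sum k_i'-\sum p_i+\binom h2$, and
\[
\deg\cE_\cV\le\sum\big(ak_i'-\lceil\tau k_i'\rceil\big)+a\tbinom h2
-\sum\big(ap_i+T(p_i)\big).
\]
The function $ak-\lceil\tau k\rceil=\lfloor(a-\tau)k\rfloor$ is nondecreasing.
We may thus replace the $k_i'$ by $g,\dots,g-h+1$, which yields
\[
\deg\cE_\cV\le\sum_i\delta_{g-p_i}-\sum_{k>g-h}\lceil\tau k\rceil
\le\sum_{k>g-h}e_k .
\]

For the special subspace, the orders at $0$ and $1$ are the chosen $k$ and
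$g-k$. Its elements have the form $(1-z)^gf(z/(1-z))$, where $f$ has at most $h$
monomials. By the Vandermonde determinant, a nonzero such $f$ vanishes at $-1$
to order less than $h$. So the degrees $k_i'$ are $g,\dots,g-h+1$, and
(\ref{degV}) gives equality. \qed

\begin{lemma}\label{l:gap}
Let $\cF=\cE/\cE_\cV\cong\bigoplus\cO(b_i)$ with $b_1\ge b_2\ge\cdots$. If
$b_i-b_{i+1}>s$, then the sum $\cF'$ of the first $i$ summands equals
$\cE_\cW/\cE_\cV$ for some subspace $\cW\supseteq\cV$.
\end{lemma}

\prf The operator $\theta=x\,d/dx$ preserves the conditions at $0$ and
$\infty$, and lowers the vanishing orders at each $\la$ by at most one. It
therefore maps sections of $\cF$ to sections with at most simple poles on
$\Lambda(J)$. By the product rule, the induced map
$\cF'\to(\cF/\cF')\otimes\cO(s)$ is a bundle homomorphism. It is zero because
$b_i>b_{i+1}+s$.

So the rational sections of $\cF'$ form a $\theta$-invariant subspace of
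$(\cZ/\cV)\otimes\C(x)$. Consider its reduced echelon basis. The image of each
basis vector under $\theta$ lies in the subspace and vanishes in all pivot
positions, so it is zero. Thus the basis is constant, and it spans the required
$\cW/\cV$. \qed

\noindent{\bf Proof of Theorem~\ref{t:law}.} Cut a list $b_1\ge b_2\ge\cdots$
into {\em runs} at the gaps larger than $s$.

For the lower bound we may assume $\tau=r_*-s>0$. Split $\cE$. Let its last run
have length $h$ and smallest member $b$. By Lemmas \ref{l:gap} and~\ref{l:deg},
the sum of this run is at least $e_0+\cdots+e_{h-1}$. It is also at most
$hb+s\binom h2$. Since $e_k=d_k-\lceil r_*k\rceil+sk$, (\ref{rstar}) gives
\[
hb~\ge~\sum_{k<h}\big(d_k-\lceil r_*k\rceil\big)~>~-h .
\]
Thus $b\ge0$, and the sections of $\cE$ span every fibre. One of them has
$\phi_0\ne0$, so $r(J)\ge r_*-s$ by (\ref{sect}).

For the upper bound, suppose $\tau=r(J)>r_*+s$, and let $q$ attain the minimum
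in (\ref{rstar}). Subtracting an initial segment from the minimizing sum gives
\begin{equation}\label{tail}
d_i+\cdots+d_q\le r_*(i+\cdots+q),\qquad0\le i\le q .
\end{equation}
Let $\cV$ be the special subspace of Lemma~\ref{l:deg} of dimension $g-q$. As
$\delta_0=0$ is minimal, we can choose its indices to be positive. Then every
element of $\cV$ vanishes at $z=0$.

Split $\cF=\cE/\cE_\cV$, and let the first run have length $h$. By
Lemma~\ref{l:gap} the corresponding subbundle is $\cE_\cW/\cE_\cV$ with
$\dim\cW=g-q+h$, where $\cW=\cZ$ if there is only one run. Lemma~\ref{l:deg}
and (\ref{tail}) give
\[
hb_1-s\tbinom h2~\le\sum_{k=q-h+1}^qe_k~\le~(r_*-\tau)\sum_{k=q-h+1}^qk
~<~-s\tbinom h2 .
\]
Hence $b_1<0$, and $\cF$ has no nonzero section. Every global section of $\cE$
then takes values in $\cV$ and has $\phi_0=0$. This contradicts (\ref{sect}).
\qed

\subsection{The accuracy gained per unit of codimension}

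An eigenvalue with Weyr characteristic $m_1\ge\cdots\ge m_l$ contributes
$c=\sum m_j^2-1$ to the codimension of a matrix bundle. This is also the excess
of equations over unknowns in the staircase system \cite[\S3]{zl}. Put
\[
\omega=\frac{c+m+1}{g(g+1)}=\sum_{j=1}^l\frac{m_j(m_j+1)}{g(g+1)} .
\]

\begin{cor}\label{c:codim}
Let the true Segre characteristic be arbitrary, and impose an underestimate
with $l$ stairs.

{\em (i)} If $l\le n_1$, then $\err(\eps)\lesssim\eps^{1/(n_1-\omega+1)}$.

{\em (ii)} If $l\le n_g$, then
$\err(\eps)\gtrsim\eps^{1/\max\{1,\,n_g-\omega-1\}}$.

{\em (iii)} If all blocks have size $a\ge l$, then
$\err(\eps)\asymp\eps^{1/r}$ with $|r-(a-\omega)|\le1$. If in addition all
$m_j=g$, then $r=a-\omega+1$.
\end{cor}

\prf (iii) Let $l=\nu_1\ge\cdots\ge\nu_g\ge0$ be the imposed block sizes. Then
$\delta_k=\sum_{i>g-k}(a-\nu_i)$ is nondecreasing and concave in $k$. So
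$d_k=\delta_k$, the ratios $d_k/k$ are nonincreasing, and the minimum in
(\ref{rstar}) occurs at $q=g$. Since $\sum_pT(p)=\sum_jm_j(m_j+1)/2$, we get
$r_*=a-\omega$. Apply Theorems \ref{t:rank} and~\ref{t:law}. If all $m_j=g$,
then $\omega=l$, and perturbing each block separately gives $r\ge a-l+1$ by
Theorem~\ref{t:mult}.

(i) Enlarging every block to size $n_1$ enlarges the span in (\ref{test}).
Hence $r(J)\le n_1-\omega+1$, and Theorem~\ref{t:rank} applies.

(ii) Let $r\ge\max\{1,n_g-\omega-1\}$ be the exponent in (iii) for $a=n_g$.
Lemma~\ref{l:model}(i) gives $C$ with $\|C\|_\infty\lesssim|t|^r$ such that
$x^aI-C$ satisfies (\ref{minors}) for $tJ$. Multiply on the left by
$\diag(x^{n_i-a})$. The result is $D-C'$ with $\|C'\|_\infty=\|C\|_\infty$, and
it still satisfies (\ref{minors}). Apply Lemmas \ref{l:model}(ii)
and~\ref{l:red}. \qed

This is a quantitative form of the maximum codimension principle of \cite{zl}.
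In the setting of (iii), every $g(g+1)$ units of $c+m$ lower the exponent by
one, with a total discrepancy of at most one.

\section{Plane curves and examples}\label{s:curves}

\subsection{Curves with assigned multiplicities}

Call points of $\C^2$ {\em generic} if all their coordinates are algebraically
independent over $\mathbb Q$.

\begin{theorem}\label{t:curve}
Let $\hA$ have $g$ Jordan blocks at $0$, all of size $a\ge2$. Let
$J=\diag(\la_1I_{h_1},\dots,\la_sI_{h_s})$, with distinct nonzero $\la_i$ and
$0\le h_i\le g$, not all $h_i$ zero. Consider the statements:
\begin{itemize}\itemsep0pt
\item[{\em(a)}] $\beta(tJ)\lesssim|t|^{a-1}$;
\item[{\em(b)}] some polynomial in $x,y$ of total degree $g$, containing the
monomial $y^g$, has multiplicity at least $h_i$ at each point
$(\la_i,\la_i^a)$;
\item[{\em(c)}] some plane curve of degree $g$ has multiplicities at least
$h_1,\dots,h_s$ at $s$ generic points.
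\end{itemize}
Then {\em(a)} and {\em(b)} are equivalent, and when they fail,
$\beta(tJ)\gtrsim|t|^{a-1-1/g}$. If the $\la_i$ are algebraically independent
over $\mathbb Q$ and $a>g\binom{g+2}2$, all three are equivalent.
\end{theorem}

\prf By (\ref{lin}), $r(J)\ge a-1$ means that some
$F=1+\sum c_{kj}x^{-j}z^k$, with $1\le k\le g$ and $0\le ak-j\le k$, satisfies
(\ref{adm}). Here $T_{\la_i}(p)=\max\{h_i-p,0\}$, so (\ref{adm}) asks for
multiplicity at least $h_i$ at $(\la_i,1)$. The substitution $z=x^a/y$ is a
change of coordinates near these points, and
\[
y^gF(x,x^a/y)=y^g+\sum c_{kj}\,x^{ak-j}y^{g-k}
\]
is the general polynomial of total degree $g$ with $y^g$ coefficient $1$. Thus
(b) is equivalent to $r(J)\ge a-1$. If this fails, then $r(J)\le a-1-1/g$,
since its denominator is at most $g$. Theorem~\ref{t:rank} gives the first two
assertions.

Multiplicity conditions at points $(x_i,y_i)$ form a linear system in the
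$\binom{g+2}2$ coefficients. Its minors are integer polynomials of degree at
most $g\binom{g+2}2<a$. The substitution $y_i=x_i^a$ is injective on monomials
of such degree. So a minor vanishes at the points $(\la_i,\la_i^a)$ only if it
vanishes identically, and every submatrix has its generic rank. Hence (b) is
equivalent to the same statement for generic points. For those, the
requirement on $y^g$ can always be met by a shear $x\mapsto x+ky$ with $k$ an
integer, which keeps the points generic. \qed

Nagata \cite{nagata} conjectured that a plane curve of degree $g\ge1$ with
multiplicities at least $h_i$ at $s\ge10$ generic points satisfies
$\sum h_i<g\sqrt s$. He proved this when $s$ is a square. The general case,
including reducible and nonreduced curves, was proved in \cite{openai}; see
also \cite{eckl,tevelev}. We use it only in part (i) below.

\begin{cor}\label{c:nagata}
In Theorem~{\em\ref{t:curve}}, let $s\ge10$, let the $\la_i$ be algebraically
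independent, and let $a>g\binom{g+2}2$.

{\em (i)} If $\sum h_i\ge g\sqrt s$, then $\beta(tJ)\gtrsim|t|^{a-1-1/g}$.

{\em (ii)} If $\sum h_i(h_i+1)<(g+1)(g+2)$, then $\beta(tJ)\lesssim|t|^{a-1}$.

\noindent Assertion {\em(i)}, taken for all $g$ and $h_i$, is equivalent to
Nagata's inequality for $s$ points.
\end{cor}

\prf By Theorem~\ref{t:curve}, the conclusion of (i) is equivalent to the
failure of (c). Since no multiplicity of a curve exceeds its degree, (i) is
therefore Nagata's inequality. In (ii) the linear system for the curve has more
unknowns than equations, so (c) holds. \qed

If all $h_i=h$, then (i) applies when $g\le h\sqrt s$ and (ii) applies when
$g\ge(h+1)\sqrt s$. The ratio $g/h$ of the true to the imposed geometric
multiplicity thus has the asymptotically sharp threshold $\sqrt s$.

\subsection{Examples}

\begin{example}\em
For true blocks $\{2,2\}$ and imposed multiplicity $3$, the numbers in
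Theorem~\ref{t:mult} are $1,2,\frac32,2$. The worst error therefore has order
$\eps^{2/3}$. It is attained, for $t>0$, by
\[
\begin{bmatrix}0&1&0&0\\6t^2&0&3t^{5/2}&-8t^{3/2}\\0&0&0&1\\t^{3/2}&0&0&0
\end{bmatrix},
\]
whose characteristic polynomial is $x^4-6t^2x^2+8t^3x-3t^4=(x-t)^3(x+3t)$.
\end{example}

\begin{example}\em
The $20\times20$ matrix of \cite[Example 1]{zl} has eigenvalues with Segre
characteristics $\{9,1\}$ and $\{8,2\}$. If a single Jordan chain of length $m$
is imposed, Theorem~\ref{t:mult} gives the following exponents $r$.
\begin{center}
\begin{tabular}{|c|cccccccccc|}\hline
$m$&1&2&3&4&5&6&7&8&9&10\\\hline
$\{9,1\}$&9&8&7&6&5&5&4&3&2&1\\
$\{8,2\}$&8&7&6&5&5&$9/2$&4&3&2&1\\\hline
\end{tabular}
\end{center}
By Proposition~\ref{p:two}, every underestimate with $m_1=2$ has exponent $1$
at the first eigenvalue and at most $2$ at the second. At both eigenvalues,
imposing two eigenvectors gives a better order of accuracy than imposing a
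chain of length eight.
\end{example}

\end{document}
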